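# The critical dimension of the asymptotic expansion with Malliavin weights for Kolmogorov PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takahashi and Yamada approximate $d$-dimensional Kolmogorov PDEs with a small parameter $\lambda$ by an asymptotic expansion of fixed order $m$, and suggest higher orders as a way to avoid the curse of dimensionality. We determine how far raising the order can go, measuring the truncation error at time one in the worst case over 1-Lipschitz payoffs. For elliptic analytic coefficients with dimension-free bounds on $\mathbb R^d$ and on a complex polydisc, a suitable order has error at most $e^{-c/\lambda^2}$ whenever $d\le c\lambda^{-4}$. This range is optimal. Take independent copies of any such scalar diffusion whose volatility has nonzero derivative at the starting point. For small $\lambda$ and $d\ge C\lambda^{-4}$, a single payoff makes the error of every order at least $c\lambda^2\sqrt d$. For independent driftless square-root CEV processes started at one, we find the exact exponential rate of the error as $\lambda\to0$. The best error jumps from exponentially small to order one at $\lambda^4d=\kappa_*$, where $\kappa_*\approx5.13$ is explicit.

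**Keywords.** Asymptotic expansion, Kolmogorov PDEs, Malliavin weights, Curse of dimensionality, Lower bounds

## 1 Introduction

Asymptotic expansions have lately been built into deep learning solvers for high-dimensional PDEs. They originate in Watanabe's theory [17] and its developments, such as [9][15][18]. For a $d$-dimensional diffusion $X$ with a small parameter $\lambda$, the solution of the Kolmogorov PDE is replaced by a weighted Gaussian expectation:
$$u_\lambda(1,x)=E[f(X_1)]\approx E[f(\bar X_1)\mathcal M_m].\tag{1.1}$$
Here $\bar X_1$ is Gaussian and $\mathcal M_m$ is the polynomial Malliavin weight of order $m$. Takahashi and Yamada [16] state the error bound $cd^c\lambda^{m+1}$, with an unspecified $c$ depending on $m$, and approximate the right-hand side by neural networks of polynomial size. The networks inherit the error in (1.1). Since $\lambda$ and $d$ come with the problem, only the order is free, and Section 7 of [16] proposes higher orders as one route to robust schemes without the curse of dimensionality.

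Existing estimates do not decide whether this works. The remainder bounds in [4][11][13][15] fix the order and the dimension. Large orders have been studied in fixed dimension: Lewis and Pirjol [10] prove divergence for the SABR model, and Li, Li and Tang [12] give Gevrey bounds for heat kernel coefficients. Growing dimension has been studied at fixed order for Laplace integrals. Katsevich [6] finds the sharp range of validity of their expansion, and Katsevich and Katsevich [7] extend it by expanding the logarithm.

In this paper the order and the dimension vary together. Let $\mathcal E_m$ be the largest error in (1.1) over 1-Lipschitz $f$. For small $\lambda$ we prove
$$\inf_m\mathcal E_m\le e^{-c/\lambda^2}\qquad\text{if } d\le c\lambda^{-4},\tag{1.2}$$
$$\inf_m\mathcal E_m\asymp\lambda^2\sqrt d\qquad\text{if } d\ge C\lambda^{-4}.\tag{1.3}$$
Estimate (1.2) holds for a class of elliptic analytic models with dimension-free bounds, whose coordinates may interact. Estimate (1.3) holds for independent copies of any scalar model in this class with $\sigma'(x_0)\ne0$, where $\sigma$ is the volatility and $x_0$ the starting point. In that case no order beats the uncorrected Gaussian approximation by more than a constant factor.

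The exponent four appears because a useful order must lie between about $\lambda^2d$ and about $\lambda^{-2}$. For the CEV model of [16, Section 6.2], taken without drift, we locate the closing of this window exactly.

Section 2 fixes notation, Section 3 states the results and Section 4 proves them. Section 5 gives examples, including one showing that (1.2) fails under the coefficient hypotheses of [16, Assumption 1] alone. Two elementary lemmas are in the Appendix. No estimate from [16] is used.

## 2 Preliminaries

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Frobenius and operator norms. The derivative in direction $h$ is $\partial_h$. The standard normal density is $\varphi$, and $H_l$ are the monic Hermite polynomials. The positive constants $c,C$ may change from line to line and never depend on $d$, $m$ or $\lambda$.

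### 2.1 Asymptotic expansion

For $0<\lambda\le1$, consider
$$dX_t=\lambda b(X_t)\,dt+\lambda V(X_t)\,dB_t,\qquad X_0=x\in\mathbb R^d,\qquad a=VV^\top.$$
We work at time one. Time $t$ is recovered by replacing $(\lambda,b)$ with $(\lambda\sqrt t,\sqrt t\,b)$. We have $X=x+\lambda Y^\lambda$, where
$$dY^z_t=b(x+zY^z_t)\,dt+V(x+zY_t^z)\,dB_t,\qquad Y_0^z=0.$$
The law of $Y_1^0$ is $\gamma=N(b(x),a(x))$. The Malliavin weights are the polynomials $\pi_0=1,\pi_1,\pi_2,\dots$ characterized by
$$E[g(Y^z_1)]\sim\sum_{j\ge0}z^j\int g\pi_j\,d\gamma\qquad(z\downarrow0)\tag{2.1}$$
for all bounded smooth $g$ with bounded derivatives. Put
$$M_m=\sum_{j=0}^m\lambda^j\pi_j,\qquad R_m(g)=E[g(Y_1^\lambda)]-\int gM_m\,d\gamma .$$
In (1.1), $\bar X_1=x+\lambda Y_1^0$ and $\mathcal M_m=M_m(Y_1^0)$; compare (3.15) and (4.2) of [16]. The error for the payoff $f=\lambda g((\cdot-x)/\lambda)$ is $\lambda R_m(g)$. Hence
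$$\mathcal E_m=\lambda\sup\{|R_m(g)|:\ g\text{ is 1-Lipschitz}\}.$$
By (2.1), $\int\pi_j\,d\gamma=0$ for $j\ge1$. Also, adding independent coordinates on which $g$ does not depend leaves $R_m(g)$ unchanged.

### 2.2 Gaussian calculus

Let $\phi$ be a Gaussian density with covariance at least $tI$, and put $\delta F=-\operatorname{div}(F\phi)/\phi$. The isometry for the divergence [14, Section 1.3] gives
$$\|\delta F\|_{L^2(\phi)}^2\le\int\Big(t^{-1}|F|^2+\sum_{l,r}\partial_rF_l\,\partial_lF_r\Big)\phi\,dy\tag{2.2}$$
for $C^1$ vector fields $F$ such that $F$ and $\nabla F$ grow at most polynomially. For a scalar or vector polynomial $P$ of degree at most $n$ and $q\ge2$, we have
$$t\|\nabla P\|_2^2\le n\|P\|_2^2,\qquad \|P\|_q\le(q-1)^{n/2}\|P\|_2.\tag{2.3}$$
These follow from the Hermite decomposition and hypercontractivity [5, Chapter 5]. In particular $t\|\delta P\|_2^2\le(n+1)\|P\|_2^2$ for polynomial vector fields.

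## 3 Main result

### 3.1 An error bound for all orders and dimensions

**Assumption 1.** *Let $K\ge1$. The functions $b,V$ are smooth on $\mathbb R^d$ with bounded derivatives of every positive order. They extend holomorphically to $\mathbb D=\{x'\in\mathbb C^d:|x'-x|_\infty<1/K\}$, and:*

1. *$I\le a(x)\le KI$ and $|b(x)|_\infty\le K$;*
2. *on $\mathbb R^d\cup\mathbb D$, for all $h\in\mathbb R^d$,*
$$|\partial_hb|+\|\partial_hV\|_F\le K|h|,\qquad\|\partial_hV\|_{op}\le K|h|_\infty .$$

For $j\ge1$ put $\rho_j=\sqrt{j+d/j}$.

**Theorem 1** (Upper bound). *Under Assumption 1 there are $c,C>0$, depending only on $K$, such that for all $d,j\ge1$, $m\ge0$ and $\lambda\in(0,1]$,*
$$\|\pi_j\|_{L^2(\gamma)}\le(C\rho_j)^j,\qquad \mathcal E_m\le\lambda\,(C\lambda\rho_{m+1})^{m+1}.\tag{3.1}$$
*In particular, $\inf_m\mathcal E_m\le e^{-c/\lambda^2}$ if $\lambda^4d\le c$.*

*Proof.* See Section 4.1. □

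### 3.2 A lower bound for all orders

**Assumption 2.** *The coordinates of $X$ are independent copies of one scalar diffusion with volatility $\lambda\sigma$, started at $x_0$. The scalar model satisfies Assumption 1, and $\sigma'(x_0)\neq0$.*

Such a system satisfies Assumption 1 with a constant independent of $d$.

**Theorem 2** (Lower bound). *Under Assumption 2 there are $c,C>0$, depending only on the scalar model and $x_0$, with the following property. If $\lambda\le c$ and $\lambda^2d\ge C$, there is a 1-Lipschitz $f=f_{\lambda,d}$ such that*
$$\big|E[f(X_1)]-E[f(\bar X_1)\mathcal M_m]\big|\ge c\lambda^2\sqrt d\qquad\text{for every }m\notin(c\lambda^2d,\ C\lambda^{-2}).\tag{3.2}$$
*For $\varepsilon\in(0,1)$, this $f$ is uniformly within $\varepsilon$ of a ReLU network with $O(d+\log(1/\varepsilon))$ neurons.*

*Proof.* See Section 4.2. □

When $\lambda^4d\ge C/c$, the excluded interval is empty. Since $\mathcal E_0=O(\lambda^2\sqrt d)$ by (3.1), this gives (1.3).

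### 3.3 The exact threshold for the CEV model

Now let
$$dX^i_t=\lambda\sqrt{X^i_t}\,dB^i_t,\qquad X^i_0=1,\qquad i=1,\dots,d,\tag{3.3}$$
with absorption at zero. For $v,\mu>0$ define
$$J(r)=\frac\mu2\log\frac{ev}{\mu(1-r^2)}-2\sqrt{\frac{vr}{(1+r)(1-r^2)}},\qquad I(v,\mu)=\max_{0\le r<1}J(r).$$
Define also
$$\Lambda=\max_{0<r<1}\frac{(1+r)(1-r^2)}{r}\log^2(1-r^2),\qquad\kappa_*=\frac{128}{3e^2\Lambda}.\tag{3.4}$$
Numerically, $\Lambda\approx1.1255$ and $\kappa_*\approx5.13$. The proofs do not use these values.

**Theorem 3** (Exact rate and critical dimension). *Consider the model (3.3).*

1. *If $\lambda\to0$, $\lambda^4d\to\kappa\in(0,\infty)$ and $\lambda^2m\to\mu\in(0,\infty)$, then*
$$\lambda^2\log\mathcal E_m\to I(3\kappa/8,\mu).$$
2. *For every $\varepsilon>0$ there is $c>0$ such that, for $\lambda\le c$,*
$$\inf_m\mathcal E_m\le e^{-c/\lambda^2}\quad\text{if }\lambda^4d\le\kappa_*-\varepsilon,\qquad\qquad\inf_m\mathcal E_m\ge c\quad\text{if }\lambda^4d\ge\kappa_*+\varepsilon.$$

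*Proof.* See Section 4.3. □

## 4 Proofs of Theorems 1, 2 and 3

The arguments run as follows.

- **Theorem 1.** We generate the weights by a Duhamel recursion, a standard construction [2][13], and bound each step with (2.2) and (2.3). The key estimate is Lemma 1, which yields $d/j$ rather than $d$ in $\rho_j$.
- **Theorem 2.** Low orders are too small in $L^2(\gamma)$ to reach the set where the true law lives. This resembles the low-degree method in statistics [8]. High orders already fail in one coordinate. We then combine the payoffs.
- **Theorem 3.** We split the law according to its largest positive and negative frequencies, and choose a Cauchy contour for each piece. Product test functions attain the resulting bound.

### 4.1 Proof of Theorem 1

Let $\phi_t$ be the density of $Y^0_t$, with $L^2$ norm $\|\cdot\|_t$ and divergence $\delta_t$. Let $a_k^0(y)$ be the homogeneous Taylor term of degree $k$ of $a(x+y)$, and for $\lambda>0$ put
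$$a_k^\lambda(y)=\lambda^{-k}\Big(a(x+\lambda y)-\sum_{i<k}\lambda^ia^0_i(y)\Big).$$
Define $b_k^\lambda$ in the same way. For a polynomial $\pi$ set
$$F_k^\lambda\pi=b_k^\lambda\pi+\tfrac12\delta_t(a_k^\lambda\pi),$$
where $\delta_t$ acts on each row.

**Lemma 1.** *If $1\le k\le j$, $\deg\pi\le3j$, $0\le\lambda\le1/\rho_j$ and $0<t\le1$, then*
$$\|F_k^\lambda\pi\|_t\le\sqrt j\,(C\rho_j)^k\,t^{(k-1)/2}\|\pi\|_t .$$

*Proof.* Write $U=a_k^\lambda$ and $W=C^k(1+\lambda|y|_\infty)|y|_\infty^{k-1}$, as in Lemma 4 of the Appendix. Let $\epsilon$ be a vector of independent random signs. That lemma gives, for any vector $w$,
$$\sum_r|(\partial_rU)w|^2=E|(\partial_\epsilon U)w|^2\le W^2|w|^2.$$
Expanding the product and using Cauchy–Schwarz and Lemma 4, we get
$$\begin{aligned}\sum_{i,l,r}\partial_r(U_{il}\pi)\,\partial_l(U_{ir}\pi)&\le\pi^2\sum_r\|\partial_rU\|_F^2+2|\pi|\,\|U\|_F\Big(\sum_r|(\partial_rU)\nabla\pi|^2\Big)^{1/2}+|U\nabla\pi|^2\\&\le W^2\big(d\pi^2+2|y||\pi||\nabla\pi|+|y|_\infty^2|\nabla\pi|^2\big).\end{aligned}$$
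Moreover $|b_k^\lambda|+\|U\|_F\le W|y|$ and $2|y||\pi||\nabla\pi|\le t^{-1}|y|^2\pi^2+t|\nabla\pi|^2$. So (2.2) yields
$$\|F^\lambda_k\pi\|_t\le C\Big\|W\Big(\sqrt d+\frac{|y|}{\sqrt t}\Big)\pi\Big\|_t+C\Big\|W\Big(1+\frac{|y|_\infty}{\sqrt t}\Big)\sqrt t\,\nabla\pi\Big\|_t.\tag{4.1}$$

Apart from $C^k$, each term is a product of $n=k+1\le2j$ factors $G_i$ and a polynomial $P$ of degree at most $3j$. Take $1/q=1/2-n/(8j)$, so that $q-2\le n/j$. Hölder's inequality and (2.3) give
$$\|G_1\cdots G_nP\|_t\le e^{3n/2}\|P\|_t\prod_i\|G_i\|_{L^{8j}(\phi_t)}.$$
By Gaussian concentration and Assumption 1.1, the $L^{8j}(\phi_t)$ norms satisfy
$$\Big\|1+\frac{|y|_\infty}{\sqrt t}\Big\|\le C\sqrt{j+\log2d}\le C\rho_j,\qquad\Big\|\sqrt d+\frac{|y|}{\sqrt t}\Big\|\le C\sqrt{d+j}\le C\sqrt j\,\rho_j .$$
Here we used $\rho_j^2\ge\max(j,2\sqrt d)$. Consequently $\|1+\lambda|y|_\infty\|\le C$. Inserting these bounds and $\sqrt t\|\nabla\pi\|_t\le\sqrt{3j}\|\pi\|_t$ into (4.1) proves the lemma. □

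*The weights.* Define $\pi_0(t)=1$ and
$$\pi_j(t)\phi_t=\sum_{k=1}^j\int_0^t\phi_{t-\tau}*\big(\phi_\tau\,\delta_\tau F_k^0\pi_{j-k}(\tau)\big)\,d\tau.\tag{4.2}$$
This is the coefficient of $z^j$ in the forward equation of $Y^z$. The map $P\mapsto(\phi_{t-\tau}*(\phi_\tau P))/\phi_t$ is the conditional expectation $E[P(Y^0_\tau)\mid Y^0_t=\cdot\,]$. It therefore increases neither the degree nor the $L^2$ norm. The operator $\delta_\tau F_k^0$ raises the degree by at most $k+2$, so $\deg\pi_j(t)\le3j$.

By induction, Lemma 1 gives $\|\pi_j(t)\|_t\le c_jt^{j/2}$, where $c_0=1$ and
$$c_j=\frac2j\sum_{k=1}^j\sqrt{3j}\,\sqrt j\,(C\rho_j)^kc_{j-k}=2\sqrt3\sum_{k=1}^j(C\rho_j)^kc_{j-k}.$$
For $1\le i\le j$ we have
$$\rho_i^i\le(j/i)^{i/2}\rho_j^i\le e^{(j-i)/2}\rho_j^i.\tag{4.3}$$
Choose $C'$ with $2\sqrt3\sum_{k\ge1}(C\sqrt e/C')^k\le1$. A second induction gives $c_j\le(C'\rho_j)^j$.

*The remainder.* By approximation, it suffices to treat 1-Lipschitz $g$ that are bounded and smooth with bounded derivatives. Put $w(t,y)=E[g(Y_1^\lambda)\mid Y_t^\lambda=y]$. Synchronous coupling and the Frobenius bound in Assumption 1 give $|\nabla w|\le C$.

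Let $n=m+1$ and $P_t=\sum_{j\le m}\lambda^j\pi_j(t)\phi_t$, and let $\mathcal A$ be the generator of $Y^\lambda$. By (4.2),
$$(\mathcal A^*-\partial_t)P_t=\lambda^n\sum_{j=0}^m\phi_t\,\delta_tF^\lambda_{n-j}\pi_j(t).$$
As $t\downarrow0$, $\int wP_t\,dy\to w(0,0)$. Differentiating $\int wP_t\,dy$ and integrating by parts, we obtain
$$R_m(g)=\lambda^n\sum_{j=0}^m\int_0^1\!\!\int\nabla w\cdot F^\lambda_{n-j}\pi_j(t)\ \phi_t\,dy\,dt.$$
If $\lambda\rho_n\le1$, Lemma 1 with index $n$ and (4.3) bound this by $(C\lambda\rho_n)^n$. Letting $\lambda\downarrow0$ also identifies $\pi_j(1)$ with the $\pi_j$ of (2.1).

Suppose instead that $\lambda\rho_n>1$. Gronwall's inequality gives $E|Y^\lambda_1-Y^0_1|\le C\lambda\sqrt d\le C\lambda\rho_1$. With the Gaussian Poincaré inequality and (4.3),
$$|R_m(g)|\le C\lambda\rho_1+\sqrt K\sum_{j=1}^m(C\lambda\rho_j)^j\le(C''\lambda\rho_n)^n.$$
This proves (3.1).

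Finally put $L=2e^2C^2$, with $C$ from (3.1). Then $\mathcal E_m\le e^{-n}$ whenever $L\lambda^2d\le n\le1/(L\lambda^2)$. If $\lambda^4d$ is small enough, $n=\lfloor1/(L\lambda^2)\rfloor$ qualifies. □

### 4.2 Proof of Theorem 2

*Step 1: high orders.* Work first in one coordinate. Let $\alpha_k$ and $\beta_k$ be the Taylor coefficients of $\sigma^2$ and $b$ at $x_0$. Write
$$\int e^{\theta y}\pi_j(t)\phi_t\,dy=e^{t(\alpha_0\theta^2/2+\beta_0\theta)}Q_j(t,\theta).$$
The recursion (4.2) becomes
$$\partial_tQ_j=\sum_{k=1}^j\big(\tfrac12\alpha_k\theta^2+\beta_k\theta\big)(\partial_\theta+t\alpha_0\theta+t\beta_0)^kQ_{j-k}.$$
Only $k=1$ contributes to degree $3j$, so the coefficient of $\theta^{3j}$ is $(\alpha_0\alpha_1t^2/4)^j/j!$. By Assumption 2, $\alpha_1\ne0$.

In the standardized variable, $M_m$ therefore has degree $3m$ and a leading coefficient of modulus $(c\lambda)^m/m!$. Lemma 5 provides a call or put $h_m=(\pm(y_1-k_m))^+$ with $|k_m|\le C\sqrt m$ and $|R_m(h_m)|\ge(c\lambda\sqrt m)^m-C$. Thus, for a large constant $L$,
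$$|R_m(h_m)|\ge128^m\qquad\text{if }m\ge L\lambda^{-2}.\tag{4.4}$$

*Step 2: low orders.* In one coordinate, $k\mapsto\int(y-k)^+\pi_1\,d\gamma$ has second derivative $\pi_1\phi_1\not\equiv0$. Hence there is a function $\psi(y)=\pm(y-k)^++\text{const}$ with $\int\psi\,d\gamma=0$ and $\int\psi\pi_1\,d\gamma>0$. Theorem 1 with $d=m=1$ gives $E[\psi(Y_1^\lambda)]\ge2c_1\lambda$ for some $c_1>0$ and all small $\lambda$. In dimension $d$ define the 1-Lipschitz function
$$g(y)=\Big(d^{-1/2}\sum_{i=1}^d\psi(y_i)-c_1\lambda\sqrt d\Big)^+.$$
Jensen's inequality and Gaussian concentration give, for some $c_2>0$,
$$\Delta:=E[g(Y_1^\lambda)]\ge c_1\lambda\sqrt d,\qquad\|g\|_{L^2(\gamma)}\le Ce^{-c_2\lambda^2d}.\tag{4.5}$$

For $1\le j\le\sqrt d$, (3.1) and the inequality $(u/j)^j\le e^u$ give
$$\lambda^j\|\pi_j\|_{L^2(\gamma)}\le(C\lambda^2d/j)^{j/2}\le(C/c_2)^{j/2}e^{c_2\lambda^2d/2}.$$
Put $n_*=\min(c_3\lambda^2d,\sqrt d)$, with $c_3\le1/L$ small enough. Then $|\int gM_m\,d\gamma|\le C$ for $m\le n_*$. Once $\lambda^2d$ is large, we have $n_*\ge\lambda\sqrt d$ and
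$$\tfrac34\Delta\le R_m(g)\le\tfrac54\Delta\qquad(0\le m\le n_*).\tag{4.6}$$

*Step 3: one payoff.* Let $\mathcal I=\{m:m>n_*,\ m\ge L\lambda^{-2}\}$. With independent $\xi_m$ uniform on $[0,1]$, put
$$h=\sum_{m\in\mathcal I}2^{-m}\xi_mh_m,\qquad\mathcal T=\{4^{-i}:0\le i\le\lfloor n_*\rfloor+1\}.$$
For $m\in\mathcal I$ and $\tau\in\mathcal T$, the number $R_m(g+\tau h)$ is affine in $\xi_m$. By (4.4) its slope has modulus at least $16^m$. So its modulus is at most $2^m$ with probability at most $2\cdot8^{-m}$. Since $|\mathcal T|\le m+1$ and $\sum_{m\ge1}2(m+1)8^{-m}<1$, we can fix $h$ such that
$$|R_m(g+\tau h)|>2^m\ge\lambda\sqrt d\qquad(m\in\mathcal I,\ \tau\in\mathcal T).$$

For each $m\le n_*$, at most one $\tau\in\mathcal T$ has $\tau|R_m(h)|\in(\Delta/2,2\Delta)$. Some $\tau$ therefore avoids this for all $m\le n_*$. By (4.6), it satisfies $|R_m(g+\tau h)|\ge\Delta/4$ for all these $m$.

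The two cases cover every $m\notin(c_3\lambda^2d,L\lambda^{-2})$. Indeed, if $n_*<m\le c_3\lambda^2d$, then $m>\sqrt d>1/(c_3\lambda^2)$, so $m\in\mathcal I$. The payoff corresponding to $(g+\tau h)/2$ thus satisfies (3.2).

The function $g$ uses $d+1$ ReLU neurons. In $h$, replace $k_m$ by zero for $m>C\log(2/\varepsilon)$. This changes $h$ uniformly by at most $\varepsilon$ and merges the tail into two neurons. □

**Remark 1.** Theorem 1 concerns the truncation error only. By (4.5), any weight $M$ with $\int gM\,d\gamma\ge\Delta/2$ has $\|M\|_{L^2(\gamma)}\ge ce^{c_2\lambda^2d}$. Under Assumption 2, accurate weights are therefore exponentially large for $d\gg\lambda^{-2}$, as is familiar from importance sampling [1].

### 4.3 Proof of Theorem 3

Let $p_z$ be the law of one coordinate of $Y_1^z$. Feller's formula [3] gives
$$\hat p_z(\xi)=\int e^{i\xi y}p_z(dy)=\exp\Big(-\frac{\xi^2}{2-iz\xi}\Big).\tag{4.7}$$
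Modify the volatility $\sqrt u$ outside $[1/2,3/2]$ so that Assumption 2 holds. The two scalar diffusions agree until they leave this interval, an event of probability at most $2e^{-c/\lambda^2}$. Their second moments are bounded. Hence they have the same weights (2.1), and their errors $\mathcal E_m$ differ by at most $Cde^{-c/\lambda^2}$.

The weights can be read from (4.7). In one coordinate, $\pi_1=H_3/4$ and $\int\pi_1^2\varphi=3/8$.

Put $N=\lambda^{-2}$ and $v=3\kappa/8$. We use (4.7) for complex $z$, with the substitution
$$z=-i\lambda\zeta,\qquad\xi=s/\lambda,\qquad\hat p_z(\xi)=\exp\Big(-\frac{Ns^2}{2-s\zeta}\Big).$$
The point $z=\lambda$ corresponds to $\zeta=i$. Let $T_mG$ denote the Taylor polynomial of degree $m$ of $G$ at $z=0$, evaluated at $z=\lambda$. Consider a closed rectangle in the $\zeta$-plane with $0$ and $i$ in its interior, near which $G(-i\lambda\zeta)$ is holomorphic. Then
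$$G(\lambda)-T_mG=\frac1{2\pi i}\oint G(-i\lambda\zeta)\Big(\frac i\zeta\Big)^{m+1}\frac{d\zeta}{\zeta-i}.\tag{4.8}$$
The relevant exponent is
$$\Psi(s,\zeta)=\frac v2(\operatorname{Re}\zeta)^2-\operatorname{Re}\frac{s^2}{2-s\zeta}-\mu\log|\zeta|.$$
Note that $\operatorname{Re}\frac{s^2}{2-s\zeta}\ge0$ when $s\operatorname{Re}\zeta<2$. Write $I=I(v,\mu)$ and $\eta_0=\sqrt{\mu/v}$.

**Lemma 2.**

1. *$I\ge-1$.*
2. *Given $\varepsilon>0$ and $S\ge3$, there are $c\in(0,1)$ and a function $\eta:[0,S]\to[c,\eta_0]$, constant on $[0,c]$, such that $s\eta(s)\le2-c$ and $\Psi(s,\zeta)\le I+\varepsilon$ on the line $\operatorname{Re}\zeta=\eta(s)$.*
3. *If $0<r<1$ and $J'(r)=0$, there are $s,\eta,y>0$ with $s\eta<2$, depending continuously on $(v,\mu,r)$, such that $\zeta_\pm=\eta\pm iy$ are critical points of $\Psi(s,\cdot)$ with value $J(r)$. They are the only maxima on the line $\operatorname{Re}\zeta=\eta$, and both are nondegenerate along it.*

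*Proof.* Put $A=v/(1-r^2)$ and $\omega=r/(1+r)\le1/2$. Then
$$J(r)=\frac\mu2\log\frac{eA}\mu-2\sqrt{\omega A}.$$
If $v\le\mu^2/2$, choose $r$ with $A=\mu^2/2$, and otherwise choose $r=0$. In both cases $J(r)\ge\frac\mu2\log\frac\mu{2e}\ge-1$. This is part 1.

Suppose $\zeta=\eta+iy$ and $s\eta=2/(1+r)$ with $0<r<1$. Put $D=r^2\eta^2+y^2$ and $P=(1-r^2)\eta^2$. Direct substitution gives
$$\Psi=\frac{AP}2-\frac{2\omega}D-\frac\mu2\log(D+P).\tag{4.9}$$
For fixed $r$, this is stationary in $(D,P)$ at
$$D_r=2\sqrt{\omega/A},\qquad P_r=\mu/A-D_r,$$
with value $J(r)$. For $P>0$, the sign of $\partial_D\Psi$ is that of $4\omega(D+P)-\mu D^2$. This quadratic has exactly one positive root, which is simple. So if $P=P_r>0$, then $D_r$ is the unique maximizer over $D>0$ and is nondegenerate.

For part 2, note that $J(0)=\frac v2\eta_0^2-\mu\log\eta_0$. Choose $\eta_1<\eta_2<\eta_0$ with $\frac v2\eta_1^2-\mu\log\eta_1\le J(0)+\varepsilon$. For $s\le2/\eta_2$, the choice $\eta(s)=\eta_1$ works. For $s>2/\eta_2$, solve
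$$\frac{1+r}{1-r}P_r=\frac4{s^2}.$$
The left side is continuous, equals $\eta_0^2$ at $r=0$, and is negative near $r=1$. The right side lies in $(0,\eta_2^2)$. So a solution exists and is bounded away from zero. With $\eta(s)=2/(s(1+r))$ we have $P=P_r>0$, and hence $\Psi\le J(r)\le I$ on the whole line.

For part 3, the equation $J'(r)=0$ reads $\mu=\sqrt{\omega A}\,\big(2+(1-r)/r^2\big)$. Thus $P_r=D_r(1-r)/(2r^2)>0$. Define $\eta$ by $P=P_r$, and put $s=2/(\eta(1+r))$. Then
$$y^2:=D_r-r^2\eta^2=D_r\Big(1-\frac1{2(1+r)}\Big)>0.$$
At this point (4.9) is stationary in all three variables $(r,D,P)$. For fixed $s$ these are smooth functions of $\zeta$, so $\zeta_\pm$ are critical points. The remaining claims follow from the maximization in $D$. □

For functions on $\mathbb R$, put $\|q\|=\int(1+\lambda^3|y|)|q|\,dy$. Then $\|q\|\le C\|\hat q\|_{H^2}$, where $H^2$ is the Sobolev space. On $\mathbb R^d$ we use the product weight. If $g$ is 1-Lipschitz and $g(0)=0$, then $|\int gq|\le\lambda^{-3}\|q\|$.

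Fix a smooth $\chi$ equal to one on $(-\infty,0]$ and zero on $[1,\infty)$. Let $p_z^{n,n'}$ have Fourier transform $\hat p_z(\xi)\chi(\xi-n)\chi(-\xi-n')$, and put $F_{n,n'}(z)=(p_z^{n,n'})^{\otimes d}$.

**Lemma 3.** *Suppose that $|z|\le C\lambda$ and $n,n'\ge c/\lambda$. Suppose also that $|z\xi|\le C$ and $\operatorname{Re}(2-iz\xi)\ge c$ for $\xi\in[-n'-1,n+1]$. Then, uniformly for small $\lambda$,*
$$\|p_z^{n,n'}\|\le1+\tfrac3{16}(\operatorname{Im}z)^2+O(\lambda^3),\qquad\|p_z^{n,n'}-p_z^{n-1,n'}\|\le O(n^2)\max_{|\xi-n|\le1}|\hat p_z(\xi)|.$$

*Proof.* Along the segment $[0,z]$, the hypotheses give $|\hat p|\le e^{-c'\xi^2}$ on the stated interval. Derivatives in $z$ and $\xi$ add only polynomial factors in $\xi$. Put $h=z\pi_1+z^2\pi_2$. By Taylor's formula, the Fourier transforms of $p_z^{n,n'}$ and $(1+h)\varphi$ differ by $O(\lambda^3)$ in $H^2$. Now integrate the inequality
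$$|1+h|\le1+\operatorname{Re}h+\tfrac12(\operatorname{Im}h)^2+C|h|^3$$
against $\varphi$, using $\int h\varphi=0$ and $\int\pi_1^2\varphi=3/8$. The weight $\lambda^3|y|$ contributes $O(\lambda^3)$. The second bound is the $H^2$ estimate on $[n-1,n+1]$. □

**Upper bound in part 1.** Fix $\varepsilon>0$ and a large $S\ge3$. With $c$ from Lemma 2, let $n_0=\lfloor c/\lambda\rfloor$ and $n_1=\lfloor S/\lambda\rfloor$. The signed measure representing $R_m$ equals
$$\big(p_\lambda^{\otimes d}-F_{n_1,n_1}(\lambda)\big)+\big(F_{n_1,n_1}(\lambda)-T_mF_{n_1,n_1}\big)-\sum_{n>n_1}T_m(F_{n,n}-F_{n-1,n-1}).$$
We test the three terms against a 1-Lipschitz $g$ with $g(0)=0$.

*First term.* The transform of $q=p_\lambda-p_\lambda^{n_1,n_1}$ is supported in $|\xi|\ge2/\lambda$. There $|\hat p_\lambda|\le e^{-N}$ and $|\hat p_\lambda'|\le C\lambda^{-1}e^{-N}$. The primitive of $q$ thus has $L^1$ norm at most $C\|\hat q/\xi\|_{H^1}\le C\lambda^{-1}e^{-N}$. Replace the $d$ factors one at a time, integrating by parts in the replaced coordinate. By Lemma 3, this term is at most $e^{-N+o(N)}$.

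*Third term.* On the circle $|z|=1/(n+1)$, Lemma 3 applies with absolute constants. On it, $|\hat p_z(\xi)|\le e^{-\xi^2/3}$ for $|\xi|\le n+1$. Cauchy's estimates bound the norm of the $n$-th summand by
$$Cdn^2e^{CN}e^{-(n-1)^2/3}\big(\lambda(n+1)\big)^m,$$
with $C$ independent of $S$. The last factor is at most $e^{Cn^2/S}$. For large $S$, the sum is at most $e^{-N}$.

*Second term.* Write $F_{n_1,n_1}=\sum_{n,n'=n_0}^{n_1}G_{n,n'}$, where
$$G_{n,n'}=F_{n,n'}-F_{n-1,n'}-F_{n,n'-1}+F_{n-1,n'-1}$$
and terms with an index below $n_0$ are omitted. Apply (4.8) to $G_{n,n'}$ on the rectangle
$$-\eta(\lambda n')\le\operatorname{Re}\zeta\le\eta(\lambda n),\qquad|\operatorname{Im}\zeta|\le R,$$
with $R$ large and fixed. By Lemma 2, Lemma 3 applies throughout this rectangle.

On the right side, for $n>n_0$, pair the terms as differences in $n$ and telescope the tensor powers. This gives
$$\|G_{n,n'}\|\,|\zeta|^{-m}\le e^{N\Psi(\lambda n,\zeta)+o(N)}\le e^{N(I+\varepsilon)+o(N)}.$$
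For $n=n_0$ the same holds with $\Psi(0,\zeta)$, because $\eta(\lambda n_0)=\eta(0)$. The left side is treated with differences in $n'$, using the symmetry $(s,\zeta)\mapsto(-s,-\zeta)$. On the horizontal sides the exponent is at most $\frac v2\eta_0^2-\mu\log R\le I$.

There are $O(N)$ pairs $(n,n')$, and $I\ge-1$. Since $\varepsilon$ is arbitrary, $\limsup N^{-1}\log\mathcal E_m\le I$.

**Lower bound in part 1.** Finite sums of sines are dense in the odd part of $L^2(\varphi)$. Choose such a real sum $\psi$ with $\int\psi^2\varphi=1$ and $\beta=\int\psi\pi_1\varphi$ close to $\sqrt{3/8}$. By (4.7), the function
$$\Gamma(\theta,z)=\int\big(1+i\theta\psi-\tfrac12\theta^2\psi^2\big)\,dp_z$$
extends holomorphically near $(0,0)$ and satisfies $\Gamma(-\theta,-z)=\Gamma(\theta,z)$. Consequently
$$\log\Gamma(\theta,z)=-\tfrac12\theta^2+i\beta\theta z+\text{terms of even degree at least four}.\tag{4.10}$$

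For bounded parameters $s\ge0$ and $\eta>0$ with $s\eta<2$, set $\theta=\beta\eta\lambda$ and
$$g(y)=e^{isy_1/\lambda}\prod_{l=2}^d\big(1+i\theta\psi(y_l)-\tfrac12\theta^2\psi(y_l)^2\big).$$
Each factor in the product has squared modulus $1+\theta^4\psi^4/4$. Hence $g$ is uniformly bounded and has Lipschitz constant $O(1/\lambda)$. Taking real or imaginary parts, it suffices to bound $|R_m(g)|$ from below.

Put $v'=\beta^2\lambda^4(d-1)$ and $\mu'=\lambda^2(m+1)$. By (4.8) and (4.10),
$$|R_m(g)|=\frac1{2\pi}\Big|\oint e^{N\Phi(\zeta)}B_N(\zeta)\frac{d\zeta}{\zeta-i}\Big|,\qquad\Phi(\zeta)=v'\Big(\eta\zeta-\frac{\eta^2}2\Big)-\frac{s^2}{2-s\zeta}-\mu'\log\zeta.$$
If $\eta$ converges, then $B_N$ converges locally uniformly to the exponential of a polynomial, because $d\lambda^4\to\kappa$. Also $B_N(\bar\zeta)=\overline{B_N(\zeta)}$, by the symmetry of $\Gamma$.

Use the rectangle $-R\le\operatorname{Re}\zeta\le\eta$, $|\operatorname{Im}\zeta|\le R$. Off its right side, $\operatorname{Re}\Phi\le v'\eta^2/2-\mu'\log R$, so those sides are negligible for large $R$. With $\Psi$ and $J$ now formed from $(v',\mu')$, we have
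$$\operatorname{Re}\Phi(\zeta)=\Psi(s,\zeta)-\tfrac{v'}2(\operatorname{Re}\zeta-\eta)^2.\tag{4.11}$$

Suppose the maximum defining $I(\beta^2\kappa,\mu)$ is attained at $r=0$. Take $s=0$ and $\eta=\sqrt{\mu'/v'}$. On the right side, $\operatorname{Re}\Phi$ has its only maximum at the nondegenerate saddle $\zeta=\eta$. Laplace's method gives $|R_m(g)|\ge cN^{-1/2}e^{NJ(0)}$.

Otherwise, for large $N$ the maximizers $r$ of $J$ lie in a compact subset of $(0,1)$. Arguing along subsequences, we may assume that they converge. Take $s,\eta,y$ from part 3 of Lemma 2. By (4.11), $\zeta_\pm$ are nondegenerate saddles of $\Phi$ and the only maxima of $\operatorname{Re}\Phi$ on the right side. Their contributions have moduli
$$(1+o(1))\frac{e^{NJ(r)}|B_N(\zeta_\pm)|}{\sqrt{2\pi N|\Phi''(\zeta_\pm)|}\ |\zeta_\pm-i|}.$$
All factors agree for the two signs, except that $|\zeta_+-i|<|\zeta_--i|$, with a gap that persists in the limit. The contributions therefore cannot cancel, and $|R_m(g)|\ge cN^{-1/2}e^{NJ(r)}$.

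In both cases $\liminf N^{-1}\log\mathcal E_m\ge I(\beta^2\kappa,\mu)$. Since $I$ is lower semicontinuous, letting $\beta^2\to3/8$ completes part 1.

**Part 2.** The error $\mathcal E_m$ is nondecreasing in $d$, so it suffices to treat $\lambda^4d\to\kappa\ne\kappa_*$. Let $\Lambda(r)$ be the function maximized in (3.4). For $r>0$,
$$J(r)\le J(0)\iff\mu^2\Lambda(r)\le16v,\qquad\text{and}\qquad J(0)=\frac\mu2\log\frac{ev}\mu.\tag{4.12}$$
If $\kappa<\kappa_*$, then $e^2v\Lambda<16$. Choose $\mu>ev$ with $\mu^2\Lambda\le16v$. Then $I=J(0)<0$, and part 1 gives the first claim.

Now let $\kappa>\kappa_*$. We show that $I(v,\mu)>0$ for all $\mu>0$. For $\mu<ev$ this holds because $J(0)>0$.

For larger $\mu$, let $r_*$ maximize $\Lambda(r)$. The inequality $\sqrt u\log(1/u)\le1-u$ on $(0,1]$ gives $\Lambda(r)\le r^3(1+r)$. Taking $1-r^2=e^{-2}$ gives $\Lambda\ge8e^{-2}>1$. Hence $r_*>1/2$. By (4.12), $J(r_*)>0$ at $\mu=ev$.

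For fixed $r$, $J$ increases in $\mu$ up to its maximum at $\mu=v/(1-r^2)$. That maximum is positive exactly when $v>16r(1-r)$. This holds at $r_*$, and hence for all $r\ge r_*$. So $r=r_*$ gives $J>0$ for $ev\le\mu\le v/(1-r_*^2)$. For larger $\mu$, choose $r>r_*$ with $v/(1-r^2)=\mu$.

Finally, any sequence of orders has a subsequence with $\lambda^2m\to\mu\in[0,\infty]$. If $0<\mu<\infty$, part 1 gives $\mathcal E_m\to\infty$. If $\mu\in\{0,\infty\}$, Theorem 2 for the modified volatility gives $\mathcal E_m\ge c\sqrt\kappa-o(1)$. □

## 5 Examples

### 5.1 Black–Scholes and interacting models

Let $b(x)=\beta x$ with $\beta\in\mathbb R$, and $V(x)=\operatorname{diag}(x)\Sigma$ with $I\le\Sigma\Sigma^\top\le K_0I$. Start at $(1,\dots,1)$. Since $\partial_hV=\operatorname{diag}(h)\Sigma$, Assumption 1 holds uniformly in $d$. For $\Sigma=I$, Assumption 2 holds as well. The uncorrelated Black–Scholes model therefore has critical dimension of order $\lambda^{-4}$.

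Assumption 1 also allows every coordinate to interact with every other. One example is $b=0$ and $V(x)=\operatorname{diag}(2+\sin(x_i-\bar x))$, where $\bar x=d^{-1}\sum_lx_l$.

### 5.2 The hypotheses of Takahashi and Yamada

As printed, Assumption 1 of [16] bounds $V(0)$ in Frobenius norm by a constant $C$. Together with $a\ge I$, this forces $d\le C^2$. We read that one bound in the operator norm.

Take zero drift and $\sigma(u)=2+(\sin u)/u$. Every derivative of $\sigma-2$, including the zeroth, is bounded by $\min(1,2/|u|)$. Piecewise linear interpolation then supplies the coefficient networks required in Assumption 2 of [16], and Theorem 2 supplies the payoff network. So both assumptions of [16] hold. Yet for each fixed small $\lambda$, the error of every order at a suitable point of the cube is at least $c\lambda^2\sqrt d$ for all large $d$.

Under Assumption 1 of [16] alone, all orders can fail much earlier.

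**Proposition 1.** *Let $b=0$, $x=0$ and $V=\operatorname{diag}(2+\prod_{i\ge2}\cos x_i,1,\dots,1)$. These coefficients satisfy Assumption 1 of [16], read as above. There are $c,C>0$ such that $\inf_m\mathcal E_m\ge c\lambda$ whenever $\lambda^2d\ge C$.*

*Proof.* The gradient and all partial derivatives of the product have norm at most one, and $a\ge I$. This gives the first claim.

Given $B^2,\dots,B^d$, the first coordinate of $Y^z_1/3$ is centered Gaussian with variance
$$\Sigma(z)=\frac19\int_0^1\Big(2+\prod_{i\ge2}\cos zB^i_t\Big)^2dt=1-\frac{z^2T}3+O(z^4),\qquad T=\sum_{i\ge2}\int_0^1(B_t^i)^2dt.$$
Its weights are read from the Taylor series of $E[e^{-\xi^2(\Sigma(z)-1)/2}]$. For $m\in\{2n,2n+1\}$ with $n\ge1$, the marginal weight has degree $2n$. Its leading coefficient has modulus
$$\frac{\lambda^{2n}E[(T/6)^n]}{n!}\ge\frac{(\lambda^2(d-1)/12)^n}{n!}.$$
Lemma 5 gives $\mathcal E_m/\lambda\ge(c\lambda^2d)^n-C$.

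For $m\le1$ the marginal weight is one, while $E[\Sigma(\lambda)]\to4/9$ as $\lambda^2d\to\infty$. So $g(y)=|y_1|$ has $|R_m(g)|\ge c$. □

## 6 Conclusion

For the analytic models of Assumption 1, a well-chosen order keeps the expansion exponentially accurate up to dimension $c\lambda^{-4}$. For the independent systems of Assumption 2, no order is accurate for all Lipschitz payoffs beyond $C\lambda^{-4}$. In the driftless square-root model, the transition occurs at $(\kappa_*+o(1))\lambda^{-4}$. Raising the order alone therefore cannot make the approximation of [16] accurate in all dimensions at a fixed small $\lambda$.

The lower bounds concern partial sums of the one-step expansion and worst-case payoffs. They leave open what particular payoffs, resummation, or the multi-step schemes of [15] can achieve.

## A Auxiliary lemmas

**Lemma 4.** *Under Assumption 1, let $k\ge1$, $0\le\lambda\le1$ and $W=C^k(1+\lambda|y|_\infty)|y|_\infty^{k-1}$, with $C=C(K)$ large enough. Then*
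$$|\partial_hb_k^\lambda|+\|\partial_ha_k^\lambda\|_F\le W|h|,\qquad\|\partial_ha_k^\lambda\|_{op}\le W|h|_\infty,$$
$$|b_k^\lambda|+\|a_k^\lambda\|_F\le W|y|,\qquad\|a_k^\lambda\|_{op}\le W|y|_\infty.$$

*Proof.* We treat $a$ in the Frobenius norm. The other cases are identical. At $x'\in\mathbb R^d\cup\mathbb D$ we have $\|V\|_{op}\le C(1+|x'-x|_\infty)$, and hence $\|\partial_ha\|_F\le C(1+|x'-x|_\infty)|h|$. By Cauchy's estimate, the $i$-th Taylor coefficient of $z\mapsto(\partial_ha)(x+zy)$ has norm at most $C(K|y|_\infty)^i|h|$. This settles $\lambda=0$.

For $\lambda>0$, the quantity $\lambda^{k-1}\partial_ha_k^\lambda$ is the value of this function at $z=\lambda$ minus its Taylor terms of degree below $k-1$. If $K\lambda|y|_\infty\le1/2$, sum the tail of the series. Otherwise, bound the value and the subtracted terms separately and use $1\le2K\lambda|y|_\infty$.

The last two inequalities follow by integrating along $[0,y]$, since the functions vanish at zero. □

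**Lemma 5.** *Let $Z\sim N(0,1)$ and $E|U|\le C_0$. Let $M=\sum_{l=0}^nq_lH_l$ with $q_0=1$ and $n\ge2$. Then some $h(u)=(\pm(u-k))^+$ with $|k|\le2\sqrt n$ satisfies*
$$|E[h(U)]-E[h(Z)M(Z)]|\ge|q_n|(c\sqrt n)^n-C,$$
*where $c$ is absolute and $C$ depends only on $C_0$.*

*Proof.* Integration by parts gives
$$E[(Z-k)^+M(Z)]=E[(Z-k)^+]+q_1\Pr(Z>k)+\varphi(k)\sum_{l=2}^nq_lH_{l-2}(k).$$
The last sum has degree at most $n-2$, with coefficient $q_n$ in that degree. By Chebyshev's extremal theorem, its modulus is at least $|q_n|n^{(n-2)/2}$ at some $k\in[-2\sqrt n,2\sqrt n]$. There $\varphi(k)\ge e^{-2n}/3$.

Let $\ell$ be the larger of the absolute errors of the call and the put at this strike. The two errors differ by $E[U]-q_1$, so $|q_1|\le2\ell+C_0$. Also $|E[(U-k)^+]-E[(Z-k)^+]|\le C_0+1$. Hence
$$\tfrac13|q_n|n^{(n-2)/2}e^{-2n}\le3\ell+2C_0+1,$$
which proves the claim. □
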